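\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hx}{\hat{x}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{ppsn}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}
\title[When is a quadratic number of nodes necessary?]
{When is a quadratic number of nodes necessary to learn a dataset via gradient descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for two-layered networks whose activation function has two bounded derivatives, gradient descent can need of the order of $n^2/\lambda_0^2$ hidden neurons to fit $n$ points, where $\lambda_0$ is the least eigenvalue of the limiting Gramian matrix. With fewer neurons the loss can stay of order $n$ forever, so the known threshold is optimal. We then lower the threshold to $n^{1+o(1)}$ for softplus, tanh and similar activations, on every dataset for which $\lambda_0$ and the separation of the inputs are not too small. We show that this range of datasets is essentially the limit of the Gramian method.
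\end{abstract}

\maketitle

\section{Introduction}

The training loss of a neural network is not convex, yet gradient descent drives it to zero when the network is wide enough. This leaves a quantitative question: \emph{how wide is wide enough?}

Consider a network with one hidden layer, $n$ training points, and a limiting Gramian matrix with least eigenvalue $\lambda_0$. For ReLU, Du et al.~\cite{Du} showed that of the order of $n^6/\lambda_0^4$ neurons suffice, and Song and Yang~\cite{SY} reduced this to $n^4/\lambda_0^4$ up to logarithms. For activations with two bounded derivatives, Das and Golikov~\cite{DG} obtained the threshold $n^2\ln(n/\delta)/\lambda_0^2$ for arbitrary data, and conjectured that their technique cannot give more.

We first prove a stronger form of this conjecture. Under the hypotheses of \cite{DG}, no technique can remove more than the logarithm, because gradient descent itself can fail below $cn^2/\lambda_0^2$ neurons. We then identify conditions under which the quadratic barrier disappears. For softplus, which is the main example of \cite{DG}, and for several other standard activations, $n\exp(O((\ln n)^{2/3}))$ neurons suffice on every dataset whose $\lambda_0$ and separation are bounded below. The inputs need not be random or nearly orthogonal, and the dimension and the bounded labels are arbitrary.

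\section{The activation functions and statement of the main results}

\subsection{The set-up}
We use the model of \cite{DG}. The data are distinct inputs $x_1,\dots,x_n\in\IR^d$ with $\|x_i\|\le1$, and responses with $|y_i|<\kappa$. The network, its predictions and the loss are
\[
f(W,x):=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad
u(W):=(f(W,x_i))_{i=1}^n,\qquad \cL(W):=\tfrac12\|y-u(W)\|^2 .
\]
We draw $a_r\sim\mathrm{unif}\{-1,1\}$ and $w_r(0)\sim N(0,\mathbb I_d)$ independently, keep the $a_r$ fixed, and iterate
\[
W(t+1):=W(t)-\eta\nabla\cL(W(t)).
\]
We write $e(t):=u(W(t))-y$. Throughout, $\|\cdot\|$ is the Euclidean norm of the array of entries, also for matrices and tensors, and $\|\cdot\|_2$ is the operator norm. As usual, $\lambda_0$ is the least eigenvalue of
\[
H^\infty_{ij}:=\IE_{w\sim N(0,\mathbb I_d)}\big[\sigma'(w^Tx_i)\sigma'(w^Tx_j)\big]\,x_i^Tx_j .
\]

\subsection*{Assumptions on the activation function}
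Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials and let $Z\sim N(0,1)$. We consider three conditions.
\begin{enumerate}
\item[(A1)] \emph{$|\sigma'|\le c_1$ and $|\sigma''|\le c_2$ on $\IR$.}
\item[(A2)] \emph{For some $b\in(0,1]$ and $B$, the function $\sigma'$ extends holomorphically to the strip $|\mathrm{Im}\,z|<b$, and $|\sigma'|\le B$ there.}
\item[(A3)] \emph{There is $B'$ such that for all $\nu\in(0,1]$ and all integers $K\ge\nu^{-2}$,}
\[
\sum_{q\ge K}\big(\IE[\sigma'(\nu Z)h_q(Z)]\big)^2\ge \exp(-B'\sqrt K/\nu).
\]
\end{enumerate}
For a non-polynomial $\sigma$, condition (A1) is the hypothesis of \cite{DG}, since the moment condition made there follows from it. Condition (A2) implies (A1) by Cauchy's estimate. Condition (A3) is a quantitative way of saying that $\sigma$ is not a polynomial. In the Appendix we verify (A2) and (A3) for softplus, the logistic function, $\tanh$, $\arctan$ and swish.

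We call a step size \emph{admissible} if
\[
0<\eta\le\big(c_1^2n+c_2\sqrt{n/m}\,\|e(0)\|\big)^{-1}.
\]
Our first result finds the threshold under (A1) alone. Part (a) is known in substance \cite{OS,DG}; parts (b) and (c) are new.

\begin{thm}\label{T:threshold}
\leavevmode
\begin{itemize}
\item[(a)] Assume \textup{(A1)}, $\lambda_0>0$ and $\delta\in(0,1)$. There is $C=C(c_1,c_2,|\sigma(0)|,\kappa)$ such that if $m\ge Cn^2\ln(2/\delta)/\lambda_0^2$, then with probability at least $1-\delta$ we have $\|e(t)\|^2\le(1-\eta\lambda_0/4)^t\|e(0)\|^2$ for all $t$ and all admissible $\eta$.
\item[(b)] There are absolute constants $c,C>0$ with the following property. Let $n$ be an odd prime and $0<\lambda\le n^{-2}$. Then there are a non-polynomial $\sigma\in C^\infty(\IR)$ with $|\sigma|,|\sigma'|,|\sigma''|<1$ and a dataset with $\kappa=1$ and $c\lambda\le\lambda_0\le C\lambda$ such that, for every $m$, with probability at least $1-C\lambda_0\sqrt m/n$,
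\begin{equation}\label{E:fail}
\|e(t)\|^2\ge cn\qquad\text{for all $t$ and all admissible $\eta$.}
\end{equation}
\item[(c)] There is one non-polynomial $\sigma$ satisfying \textup{(A1)} such that, for infinitely many $n$, some dataset with $\kappa=1$ and $0<\lambda_0\le Cn^{-2}$ satisfies \eqref{E:fail} with probability at least $1-C(\ln n)^6\lambda_0\sqrt m/n$, for every $m$.
\end{itemize}
\end{thm}

For the second result suppose that the inputs are nonzero, and put
\[
\hx_i:=\frac{x_i}{\|x_i\|},\quad \rho_{ij}:=\hx_i^T\hx_j,\quad
\nu:=\min_i\|x_i\|,\quad s:=\min_{i\ne j}\sqrt{1-\rho_{ij}^2},\quad \Delta:=\nu s .
\]
Thus $\Delta>0$ exactly when no two inputs are parallel. For $n\ge16$ we define
\[
\Lambda:=\Big(\frac{\ln n}{\Delta}\Big)^{2/3}+\ln^2\Big(2+\frac1{\lambda_0}\Big)\ln\ln n .
\]

\begin{thm}\label{T:linear}
Assume \textup{(A2)}, \textup{(A3)}, $n\ge16$ and $\Delta>0$. Then we have the following.
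\begin{itemize}
\item[(a)] $\lambda_0>0$.
\item[(b)] There is $C=C(\sigma,\kappa)$ such that if $\delta\in(0,1)$ and $m\ge n\,e^{C\Lambda}\ln(2/\delta)$, then with probability at least $1-\delta$,
\[
\|e(t)\|^2\le\big(1-\eta e^{-C\Lambda}\big)^t\|e(0)\|^2\qquad\text{for all $t$ and all admissible $\eta$.}
\]
\end{itemize}
In particular, for fixed $\gamma,\delta>0$, a width $n^{1+o(1)}$ suffices whenever
\begin{equation}\label{E:range}
\Delta\ge(\ln n)^{-1/2+\gamma}\qquad\text{and}\qquad\lambda_0\ge\exp\big(-(\ln n)^{1/2-\gamma}\big).
\end{equation}
\end{thm}

Proposition~\ref{P:sharp} shows that the exponent $1$ of $n$ is optimal. It also shows that just outside the range \eqref{E:range}, the Gramian method needs an almost quadratic width even for softplus.

\subsection{How the new bounds on $m$ compare with the available ones}

As far as we know, the best earlier threshold for this model on arbitrary data is that of Oymak and Soltanolkotabi \cite[Theorem 2.1 and its general form]{OS}. For unit inputs forming a matrix $X$, it is of order $n\|X\|_2^2/\lambda_0^2$. This is always at least $n^2/(d\lambda_0^2)$. It has the order $n^2/\lambda_0^2$ of \cite{DG} as soon as the mean of the inputs has norm bounded below. Theorem~\ref{T:threshold} shows that in the worst case neither exponent in $n^2/\lambda_0^2$ can be lowered while keeping the other, even if constants may depend on $\sigma$. We know of no earlier matching lower bound. Theorem~\ref{T:linear} replaces the factor $\|X\|_2^2$ by $n^{o(1)}$ throughout the range \eqref{E:range}.

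The other subquadratic results that we know concern different settings. The widths $n^{3/2}$ of \cite{Song} and $n^{5/4}$ of \cite{PC}, up to logarithms, are obtained for random inputs with both layers trained. Razborov~\cite{Raz} treats ReLU on random inputs. The linear width of \cite{NM} and the nearly linear number of parameters of \cite{BAM} use specially chosen initializations. The proof in \cite{KH} trains only the output layer, as explained in \cite{DG}. The bound of \cite{LZB} is nearly linear in $n$ on a ball of fixed radius, but it grows polynomially with the radius, which has to be at least of order $\sqrt n$ here. Results such as \cite{KMM} concern the Gramian at initialization only.

Our results have limitations. The datasets in Theorem~\ref{T:threshold}(b),(c) are collinear and have $\lambda_0=O(n^{-2})$, and we do not determine the threshold under (A1) alone for larger $\lambda_0$. The rate in Theorem~\ref{T:linear} is $e^{-C\Lambda}$, which is $n^{-o(1)}$ in the range \eqref{E:range} but smaller than $\lambda_0$.

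Section~\ref{S:prelim} gathers the tools. The two theorems are proved in Sections~\ref{S:trap} and~\ref{S:gram}.

\section{Preliminaries}\label{S:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

\subsection{The Gramian matrix and a criterion for convergence}
Assume (A1). Let $\cJ(W)$ be the Jacobian of $u$, and let $\cC[W]:=\cJ(W)\cJ(W)^T$. For $v\in\IR^n$ put
\[
g_v(w):=\sum_{i=1}^n v_i\sigma'(w^Tx_i)x_i .
\]
Then $v^T\cC[W]v=\frac1m\sum_r\|g_v(w_r)\|^2$ and $v^TH^\infty v=\IE\|g_v(w)\|^2$. The map $g_v$ is bounded by $c_1\sqrt n\|v\|$ and is $c_2\sqrt n\|v\|$-Lipschitz, so
\begin{equation}\label{E:jac}
\|\cJ(W)\|_2\le c_1\sqrt n,\qquad \|\cJ(W)-\cJ(W')\|_2\le c_2\sqrt{n/m}\,\|W-W'\| .
\end{equation}
Taking for $v$ the difference of two coordinate vectors gives
\begin{equation}\label{E:close}
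\lambda_0\le\tfrac12(c_1+c_2)^2\|x_i-x_j\|^2\qquad(i\ne j).
\end{equation}

The variables $a_r\sigma(w_r(0)^Tx_i)$, $r\le m$, are independent, symmetric and uniformly sub-Gaussian. Hence $\IE\exp(f(W(0),x_i)^2/C)\le2$, and by convexity $\IE\exp(\|u(W(0))\|^2/(Cn))\le2$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{E:init}
\|e(0)\|^2\le Cn\ln(2/\delta).
\end{equation}

The next lemma is the standard path length argument; see \cite{OS0}.

\begin{lmma}\label{L:descent}
For admissible $\eta$, the sequence $\|e(t)\|$ is non-increasing. If moreover $\lambda_{\min}(\cC[W])\ge\mu>0$ whenever $\|W-W(0)\|\le2\|e(0)\|/\sqrt\mu$, then $\|e(t)\|^2\le(1-\eta\mu)^t\|e(0)\|^2$.
\end{lmma}

\begin{proof}
Suppose $\|e(t)\|\le\|e(0)\|$. By \eqref{E:jac}, $\|\nabla\cL(W)-\nabla\cL(W(t))\|\le\eta^{-1}\|W-W(t)\|$ for every $W$. Integrating along the step gives
\[
\|e(t+1)\|^2\le\|e(t)\|^2-\eta\|\nabla\cL(W(t))\|^2,
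\]
which proves the first claim by induction. If $W(t)$ lies in the stated ball, then $\|\nabla\cL(W(t))\|\ge\sqrt\mu\|e(t)\|$. Hence $\|e(t+1)\|^2\le(1-\eta\mu)\|e(t)\|^2$ and
\[
\|e(t)\|-\|e(t+1)\|\ge\tfrac12\sqrt\mu\,\|W(t+1)-W(t)\|.
\]
Summing the last inequality shows by induction that the iterates stay in the ball.
\end{proof}

\subsection{Hermite expansions}
Assume (A2) and (A3). Put $\psi_i(z):=\|x_i\|\sigma'(\|x_i\|z)$ and expand $\psi_i=\sum_q\alpha_{iq}h_q$. Then
\[
\nabla^kg_v(w)=\sum_iv_i\psi_i^{(k)}(w^T\hx_i)\,\hx_i^{\otimes(k+1)},\qquad \sup_\IR|\psi_i^{(k)}|\le Bk!\,b^{-k}.
\]
Recall that $h_q'=\sqrt q\,h_{q-1}$, and that $\IE[h_p(Z)h_q(Z')]=\delta_{pq}\rho^q$ for jointly Gaussian standard $Z,Z'$ with correlation $\rho$. In particular,
\begin{equation}\label{E:mehler}
H^\infty_{ij}=\sum_{q\ge0}\alpha_{iq}\alpha_{jq}\rho_{ij}^{q+1}.
\end{equation}
Part (c) below is a familiar use of this expansion; compare \cite{OS,NM}.

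\begin{lmma}\label{L:hermite}
Let $D\ge1$ and $K\ge\nu^{-2}$ be integers.
\begin{itemize}
\item[(a)] $\sum_{q\ge D}\alpha_{iq}^2\le Ce^{-c\sqrt D}$.
\item[(b)] $\sum_{q\ge K}\alpha_{iq}^2\ge e^{-C\sqrt K/\nu}$.
\item[(c)] If $\sum_{j\ne i}|\rho_{ij}|^K\le\frac12$ for all $i$, then $\lambda_0\ge\frac12e^{-C\sqrt K/\nu}$.
\end{itemize}
\end{lmma}

\begin{proof}
Let $k:=\lfloor b\sqrt D/2\rfloor$. We have $\sum_{q\ge k}\frac{q!}{(q-k)!}\alpha_{iq}^2=\IE[\psi_i^{(k)}(Z)^2]\le(Bk!\,b^{-k})^2$, and $\frac{q!}{(q-k)!}\ge(D/2)^k$ for $q\ge D$. So the sum in (a) is at most $B^2(2k^2/(b^2D))^k\le B^22^{-k}$. Part (b) follows from (A3) and $\|x_i\|^2\ge e^{-2/\nu}$. For (c), all the matrices $(\rho_{ij}^{q+1})_{ij}$ are positive semidefinite, and by Gershgorin's theorem those with $q\ge K$ have least eigenvalue at least $\frac12$. Now use \eqref{E:mehler} and (b).
\end{proof}

\subsection{Polynomials of Gaussian random variables}
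Let $w,w'\sim N(0,\mathbb I_d)$ be independent and set $w_\theta:=w\cos\theta+w'\sin\theta$. Each $w_\theta$ has the law of $w$. Restricting a polynomial to such a circle is a device that we take from Kane's work on anticoncentration \cite{Kane}.

\begin{lmma}\label{L:circle}
Let $F$ be a polynomial of degree at most $L$ on $\IR^d$, $L\ge1$, with values in a Euclidean space. For all $\epsilon>0$,
\begin{itemize}
\item[(a)] $\IP[\sup_\theta\|F(w_\theta)\|\ge\epsilon]\le3L\,\IP[\|F(w)\|\ge\epsilon/(3L)]$;
\item[(b)] $\IP[\|\nabla F(w)\|\ge\epsilon]\le18L\,\IP[\|F(w)\|\ge\epsilon/(6L^2)]$.
\end{itemize}
\end{lmma}

\begin{proof}
The function $\theta\mapsto F(w_\theta)$ is a trigonometric polynomial of degree at most $L$. Interpolating at $2L+1\le3L$ equally spaced points $\theta_l$ gives
\[
F(w_\theta)=\sum_lF(w_{\theta_l})\,\frac1{2L+1}\sum_{|p|\le L}e^{\ii p(\theta-\theta_l)} .
\]
Let $N:=\max_l\|F(w_{\theta_l})\|$. Then $\sup_\theta\|F(w_\theta)\|\le3LN$, and a union bound gives (a). Differentiating at $\theta=0$ gives $\|\nabla F(w)w'\|\le3L^2N$. For a fixed matrix $A$ we have $\IE\|Aw'\|^2=\|A\|^2$ and $\IE\|Aw'\|^4\le3\|A\|^4$, so the Paley--Zygmund inequality yields $\IP[\|Aw'\|\ge\|A\|/2]\ge\frac16$. Thus $\IP[\|\nabla F(w)\|\ge\epsilon]\le6\,\IP[N\ge\epsilon/(6L^2)]$, and (b) follows.
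\end{proof}

We also use two published results.

\begin{lmma}[Kelley and Meka {\cite[Lemma 1.6]{KM}}]\label{L:KM}
There is an absolute constant $C_0\ge1$ such that for every real polynomial $\Phi$ of degree at most $L$ on $\IR^d$ and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\|\nabla^q\Phi(w)\|\le(C_0L^3/\epsilon)\,\|\nabla^{q-1}\Phi(w)\|\qquad\text{for all }1\le q\le L .
\]
\end{lmma}

\begin{lmma}[Bernstein; see {\cite[Theorem 8.2]{Tre}}]\label{L:bern}
Let $F$ be real on $[-1,1]$, and holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$. For every $N$, some real polynomial of degree at most $N$ is within $2M\varrho^{-N}/(\varrho-1)$ of $F$ on $[-1,1]$.
\end{lmma}

\section{Dynamics of the neurons on either side of the quadratic threshold}\label{S:trap}

\subsection{Above the threshold}

\begin{proof}[Proof of Theorem~\ref{T:threshold}(a)]
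The matrix $\cC[W(0)]$ is an average of $m$ independent matrices with mean $H^\infty$ and Frobenius norm at most $c_1^2n$. By the second moment bound and the bounded differences inequality, with probability at least $1-\delta/2$,
\[
\|\cC[W(0)]-H^\infty\|\le c_1^2n\big(1+\sqrt{2\ln(2/\delta)}\big)/\sqrt m\le\tfrac7{16}\lambda_0 .
\]
The least singular value of $\cJ(W(0))^T$ is then at least $\frac34\sqrt{\lambda_0}$. By \eqref{E:jac} and \eqref{E:init}, on the ball of radius $4\|e(0)\|/\sqrt{\lambda_0}$ it decreases by at most $4c_2\sqrt{n/m}\,\|e(0)\|/\sqrt{\lambda_0}\le\frac14\sqrt{\lambda_0}$. Apply Lemma~\ref{L:descent} with $\mu=\lambda_0/4$.
\end{proof}

\subsection{Below the threshold}
We cut the weight space into cells that no neuron can leave. Each cell contributes to the predictions along one of $n$ independent directions. All directions are equally represented, which keeps $\lambda_0$ large. But the labels point along a single direction, and only about $m/n$ neurons can help to fit them.

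\begin{proof}[Proof of Theorem~\ref{T:threshold}(b)]
\emph{The construction.} Put $\tau:=\sqrt\lambda\le1/n$ and $Q:=4\sqrt{\ln(1/\tau)}$. For $k\in\mathbb Z$ let $\chi_k:=\big(\frac kn\big)+n^{-1/2}$, where $\big(\frac kn\big)$ is the Legendre symbol. Over a period, this symbol has sum $0$, sum of squares $n-1$, and autocorrelation $-1$ at each nonzero shift. Hence the vectors $\chi^{(k)}:=(\chi_{k-i})_{i=1}^n$, for any $n$ consecutive values of $k$, are orthogonal and have squared norm $n$.

Take $d=1$ and
\[
x_i:=e^{-i\tau}\in[e^{-1},1],\qquad \Gamma:=\mathrm{diag}(x_1^2,\dots,x_n^2),\qquad y:=\tfrac12\Gamma\chi^{(0)} .
\]
Then $|y_i|<1$. The \emph{cells} are the intervals $I_k:=[e^{k\tau},e^{(k+1)\tau}]$. We call a cell \emph{regular} if it meets $[\tau^8,Q]$. Fix a nonzero smooth $\varphi$ with compact support in $(0,1)$. Put $\sigma(z):=0$ for $z\le0$, and for $z>0$ put
\[
\sigma(z):=\tau^2z^2S\Big(\frac{\ln z}\tau\Big),\qquad
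S(\xi):=\sum_{k:\ I_k\cap[\tau^8/e,\,Q]\ne\emptyset}\chi_k\,\varphi(\xi-k).
\]
This function is smooth, nonzero and supported in $[\tau^8/e^2,eQ]$. We have $\sigma'=\tau z(2\tau S+S')$ and $\sigma''=2\tau^2S+3\tau S'+S''$, and $\tau Q$ is bounded. So after scaling $\varphi$ by an absolute constant, $|\sigma|,|\sigma'|,|\sigma''|<1$.

For $w$ in a regular cell $I_k$ we have $wx_i\in I_{k-i}$, and therefore
\begin{equation}\label{E:cell}
\big(\sigma(wx_i)\big)_{i=1}^n=P_k(w)\,\Gamma\chi^{(k)},\qquad P_k(w):=\tau^2w^2\varphi\Big(\frac{\ln w}\tau-k\Big).
\end{equation}

\emph{The least eigenvalue.} Since $|\sigma'(z)|\le C\tau|z|$, we have $\lambda_0\le H^\infty_{11}\le C\tau^2$. The cells with $0\le k<n\lfloor1/(n\tau)\rfloor$ lie in $[1,e]$ and are regular. On each of them $P_k$ vanishes at the endpoints, $|P_k|$ reaches $c\tau^2$, and the length is at most $C\tau$. By Cauchy--Schwarz, $\IE[P_k'(w)^2\mathbf 1_{I_k}(w)]\ge c\tau^3$. Differentiating \eqref{E:cell} and summing over these cells gives
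\[
H^\infty\succeq c\tau^3\,\Gamma\Big(\sum_k\chi^{(k)}\chi^{(k)T}\Big)\Gamma
=c\tau^3n\Big\lfloor\frac1{n\tau}\Big\rfloor\Gamma^2\succeq c'\tau^2\,\mathbb I_n .
\]
Hence $c\lambda\le\lambda_0\le C\lambda$.

\emph{Neurons stay in their cells.} A neuron with $w\le0$ never moves and contributes nothing. Let $w$ lie in a regular cell, at distance $\ell$ from the nearer endpoint. At the endpoints $\sigma'(\cdot\,x_i)$ vanishes for every $i$, so $|\sigma'(wx_i)|\le c_2\ell$. By Lemma~\ref{L:descent}, an admissible step moves $w$ by at most
\[
\frac{\eta}{\sqrt m}\sum_i|e_i(t)|\,c_2\ell\le\eta c_2\sqrt{n/m}\,\|e(0)\|\,\ell\le\ell .
\]
So $w$ remains in its cell forever.

\emph{Few neurons can help.} Put $\vartheta:=\tau^2\sqrt m/n$. We may assume $\vartheta\le1$, as otherwise there is nothing to prove. Outside an event of probability at most $m(\tau^8+e^{-Q^2/2})=2m\tau^8\le2\vartheta$, every positive $w_r(0)$ lies in a regular cell. Let
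\[
\zeta:=\tfrac1n\Gamma^{-1}\chi^{(0)},\qquad E:=\bigcup_{n\mid k}I_k .
\]
Then $\zeta^Ty=\frac12$ and $\|\zeta\|\le e^2/\sqrt n$. Also $\zeta^T\Gamma\chi^{(k)}$ equals $1$ if $n\mid k$ and $0$ otherwise. By \eqref{E:cell}, for all $t$ and all admissible $\eta$,
\begin{equation}\label{E:few}
|\zeta^Tu(W(t))|\le\frac{C\tau^2}{\sqrt m}\sum_{r=1}^mw_r(0)^2\,\mathbf 1_E(w_r(0)).
\end{equation}
In the variable $\xi=\ln w$, the number $\IE[w^2\mathbf 1_E(w)]$ is the integral of $F(\xi):=(2\pi)^{-1/2}\exp(3\xi-e^{2\xi}/2)$ over one interval of length $\tau$ in each period of length $n\tau$. On a period, $\sup F\le(n\tau)^{-1}\int F+\int|F'|$. Hence
\[
\IE[w^2\mathbf 1_E(w)]\le\frac1n\int_\IR F+\tau\int_\IR|F'|\le\frac Cn .
\]
By Markov's inequality, the right side of \eqref{E:few} is at most $\frac14$ with probability at least $1-C\vartheta$. In that case $|\zeta^Te(t)|\ge\frac14$, so $\|e(t)\|\ge\sqrt n/(4e^2)$ for all $t$. Since $\vartheta\le C\lambda_0\sqrt m/n$, we are done.
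\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:threshold}(c)]
For an odd prime $n$, let $\sigma_n$ be the activation just built with $\tau=1/n$, and put $\epsilon_n:=1/\ln n$. The right endpoint of the interval $\epsilon_n[\tau^8/e^2,eQ]$ tends to $0$ with $n$. So these intervals are pairwise disjoint along a sparse enough sequence of primes. Summing over that sequence, define
\[
\sigma(z):=\sum_n\epsilon_n^3\,\sigma_n(z/\epsilon_n).
\]
The terms have disjoint supports and $C^2$ norms tending to $0$, so $\sigma$ is $C^2$ and satisfies (A1).

Use the inputs $\epsilon_nx_i$ and the same labels as before. For $w$ in a regular cell, $\sigma(w\epsilon_nx_i)=\epsilon_n^3\sigma_n(wx_i)$. Thus \eqref{E:cell} holds with $\epsilon_n^3P_k$ in place of $P_k$. The preceding proof now gives $\lambda_0\ge c\epsilon_n^6\tau^2$, and gives \eqref{E:fail} with probability at least
\[
1-C\tau^2\sqrt m/n\ge1-C'(\ln n)^6\lambda_0\sqrt m/n .
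\]
Finally, $\lambda_0\le Cn^{-2}$ by \eqref{E:close}.
\end{proof}

\section{The Gramian matrix at almost linear width and related results}\label{S:gram}

In the example above, the mean of $\|g_v\|^2$ for one direction $v$ came from a fraction $1/n$ of the neurons. We show that in the range \eqref{E:range}, every direction is served by a fraction $n^{-o(1)}$ of the neurons, and that these keep serving it after a small displacement.

Assume (A2), (A3) and $\Delta>0$. Lemma~\ref{L:hermite}(c) with $K$ large gives $\lambda_0>0$, which is Theorem~\ref{T:linear}(a). Until Subsection~\ref{SS:conv} we also assume
\begin{equation}\label{E:regime}
\Lambda\le\ln n\qquad\text{and}\qquad n\ge n_0,
\end{equation}
where $n_0=n_0(\sigma)$ is large. By Lemma~\ref{L:hermite}(a) we can fix an integer $1\le D\le C\ln^2(2+1/\lambda_0)$ with
\begin{equation}\label{E:D}
\sum_{q\ge D}\alpha_{iq}^2\le\lambda_0/4\qquad\text{for all }i.
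\end{equation}
Put $M:=B\,D!\,b^{-D}$, so that $|\psi_i^{(k)}|\le M$ on $\IR$ for $k\le D$. From \eqref{E:regime} and $D\ln\ln n\le C\Lambda$ we get
\begin{equation}\label{E:book}
\Delta^2\ln n\ge1,\qquad D\le C\ln n,\qquad \max\{(\ln n)^D,\ M,\ 1/\lambda_0\}\le e^{C\Lambda}\le n^C .
\end{equation}

\subsection{A lower bound for a single neuron}
Fix a unit vector $v\in\IR^n$. No constant below depends on $v$ or $d$. We first extract from $\lambda_0$ a system of test tensors of low order.

\begin{lmma}\label{L:dual}
There are $k<D$ and tensors $T_1,\dots,T_n\in(\IR^d)^{\otimes(k+1)}$ such that $\|\sum_iz_iT_i\|\le\|z\|$ for all $z\in\IR^n$, the numbers $\pi_i:=\langle T_i,\hx_i^{\otimes(k+1)}\rangle$ are nonnegative, and $\sum_iv_i^2\pi_i\ge\sqrt{\lambda_0}/(2BD)$.
\end{lmma}

\begin{proof}
By \eqref{E:mehler}, the vectors $\Psi_i:=(\alpha_{iq}\hx_i^{\otimes(q+1)})_{q\ge0}$ of the Hilbert space $\bigoplus_q(\IR^d)^{\otimes(q+1)}$ have Gramian $H^\infty$. The dual vectors $U_i:=\sum_j((H^\infty)^{-1})_{ij}\Psi_j$ satisfy $\langle U_i,\Psi_i\rangle=1$ and $\|\sum_iz_iU_i\|\le\|z\|/\sqrt{\lambda_0}$. Write $U_i=(U_{iq})_q$.

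By \eqref{E:D} and Cauchy--Schwarz, the components with $q\ge D$ contribute at most $\frac12$ to $\langle U_i,\Psi_i\rangle$. Since $|\alpha_{iq}|\le B$, we get
\[
\sum_{q<D}|\langle U_{iq},\hx_i^{\otimes(q+1)}\rangle|\ge\frac1{2B}\qquad\text{for every }i.
\]
Average this with weights $v_i^2$, and let $k$ be the index $q$ with the largest average. Take $T_i:=\pm\sqrt{\lambda_0}\,U_{ik}$, with the sign that makes $\pi_i\ge0$.
\end{proof}

We want to test $\nabla^kg_v$ against these tensors, but the cross terms between different inputs can be large. We remove them by discarding the low frequencies along the circle $w_\theta$. Condition (A3) ensures that enough is left.

\begin{lmma}\label{L:filter}
There is $\epsilon_0\in[e^{-C\Lambda},1]$, independent of $v$, such that for $k$ as in Lemma~\ref{L:dual},
\[
\IP\Big[\sup_\theta\|\nabla^kg_v(w_\theta)\|\ge\epsilon_0\Big]\ge\epsilon_0 .
\]
\end{lmma}

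\begin{proof}
Let $A\ge1$ be a constant to be chosen. The constants $C_1,C_2,C_3$ below do not depend on it. Let $J$ be the least even integer with $J\ge A\ln n/s$. For a continuous $2\pi$-periodic function $F$ with Fourier coefficients $\widehat F(p)$, put
\[
\cF F:=F(0)-\sum_{|p|<J}\widehat F(p).
\]
Then $\|\cF F\|\le2J\sup\|F\|$, and $\cF e^{\ii p\theta}=\mathbf 1_{|p|\ge J}$. Define
\[
\xi_i:=\cF\big[\psi_i^{(k)}(w_\theta^T\hx_i)\big],\qquad
V:=\cF\big[\nabla^kg_v(w_\theta)\big]=\sum_iv_i\xi_i\,\hx_i^{\otimes(k+1)} .
\]
The $\xi_i$ are real and $|\xi_i|\le2JM$.

Write $\psi_i^{(k)}=\sum_q\beta_{iq}h_q$. Then $|\beta_{iq}|\ge|\alpha_{i,q+k}|$ and $\sum_q\beta_{iq}^2\le M^2$. The variables $w_\theta^T\hx_i$ and $w_{\theta'}^T\hx_j$ have correlation $\rho_{ij}\cos(\theta-\theta')$. Also $\cos^q\theta=\IE e^{\ii S_q\theta}$, where $S_q$ is a sum of $q$ independent uniform signs. Applying $\cF$ in $\theta$ and in $\theta'$ gives
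\begin{equation}\label{E:cov}
\IE[\xi_i\xi_j]=\sum_{q\ge1}\beta_{iq}\beta_{jq}\,\rho_{ij}^q\,\IP[|S_q|\ge J].
\end{equation}

\emph{Off-diagonal terms.} For $i\ne j$, Hoeffding's inequality gives
\[
|\rho_{ij}|^q\,\IP[|S_q|\ge J]\le2e^{-qs^2/2-J^2/(2q)}\le2e^{-sJ}.
\]
Therefore
\begin{equation}\label{E:off}
\sum_{i\ne j}|v_iv_j|\,|\IE[\xi_i\xi_j]|\le2M^2n^{1-A}\le n^{C_1-A}.
\end{equation}

\emph{Diagonal terms.} Let $K$ be the least even integer with $K\ge(J^2\nu)^{2/3}$. By \eqref{E:book} we have $J\nu^2\ge1$, so $K\ge J\ge\max\{\nu^{-2},\ln n\}$ and $k\le CK$. For $q\ge K$, symmetry of $S_q-S_K$ and the entropy lower bound for binomial coefficients give
\[
\IP[|S_q|\ge J]\ge\IP[S_K=J]\ge(K+1)^{-1}e^{-J^2/K}.
\]
Both $J^2/K$ and $\sqrt K/\nu$ are at most $2(J/\nu)^{2/3}\le4A^{2/3}\Lambda$. By \eqref{E:cov} and Lemma~\ref{L:hermite}(b),
\[
\IE[\xi_i^2]\ge(K+1)^{-1}e^{-J^2/K}\sum_{q\ge K+k}\alpha_{iq}^2\ge\exp(-C_2A^{2/3}\Lambda).
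\]
With Lemma~\ref{L:dual} and \eqref{E:book} this yields
\begin{equation}\label{E:diag}
\sum_iv_i^2\pi_i\,\IE[\xi_i^2]\ge\exp(-C_3A^{2/3}\Lambda)\ge n^{-C_3A^{2/3}} .
\end{equation}

\emph{Conclusion.} Fix $A$ so that $A\ge C_1+C_3A^{2/3}+1$. Then the sum in \eqref{E:off} is at most $1$, and at most half of the sum in \eqref{E:diag}. Also $J\le C(\ln n)^{3/2}\le e^{C\Lambda}$. Consider
\[
Y:=\Big\langle\sum_iv_i\xi_iT_i,\ V\Big\rangle .
\]
Since $|\langle T_i,\hx_j^{\otimes(k+1)}\rangle|\le1$, we obtain $\IE Y\ge e^{-C\Lambda}$. On the other hand, Lemma~\ref{L:dual} gives $|Y|\le2JM\|V\|$. Thus $\IE\|V\|\ge e^{-C\Lambda}$, while \eqref{E:off} gives $\IE\|V\|^2\le(2JM)^2+1\le e^{C\Lambda}$. By the Paley--Zygmund inequality, $\|V\|\ge e^{-C\Lambda}$ with probability at least $e^{-C\Lambda}$. It remains to recall that $\|V\|\le2J\sup_\theta\|\nabla^kg_v(w_\theta)\|$.
\end{proof}

Next we pass from the $k$-th derivative to $g_v$ itself, on a whole ball around $w$.

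\begin{ppsn}\label{P:neuron}
There is $\epsilon\in[e^{-C\Lambda},1]$ such that for every unit vector $v$,
\[
\IP\Big[\inf_{\|z\|\le\epsilon}\|g_v(w+z)\|\ge\epsilon\Big]\ge\epsilon .
\]
\end{ppsn}

\begin{proof}
Put $R:=1+\ln n$ and $L:=\lceil\ln^4n\rceil$. The function $\psi_i^{(k)}$ is bounded by $2^kM$ on $|\mathrm{Im}\,z|\le b/2$. Apply Lemma~\ref{L:bern} to $\psi_i^{(k)}(R\,\cdot)$ with $\varrho=1+b/(2R)$ and $N=L-1-k$, and integrate $k$ times from $0$. This gives polynomials $p_i$ of degree less than $L$ such that on $[-R,R]$,
\[
|\psi_i-p_i|,\ |\psi_i^{(k)}-p_i^{(k)}|\le C(2R)^{k+1}Me^{-c\ln^3n}\le e^{-\ln^2n}.
\]
Let $G(w):=\sum_iv_ip_i(w^T\hx_i)\hx_i$. It is the gradient of a real polynomial $\Phi$ of degree at most $L$.

Put $\iota:=ne^{-(\ln n)^2/2}$. At every point whose inner products with all the $\hx_i$ lie in $[-R,R]$,
\begin{equation}\label{E:approx}
\|g_v-G\|\le\iota,\qquad\|\nabla^kg_v-\nabla^kG\|\le\iota .
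\end{equation}
Since $\sup_\theta|w_\theta^T\hx_i|$ is the norm of a standard Gaussian vector in the plane,
\begin{equation}\label{E:bulk}
\IP\Big[\max_i\sup_\theta|w_\theta^T\hx_i|>\ln n\Big]\le\iota .
\end{equation}
The number $\iota$ decays faster than any power of $n$. By \eqref{E:regime}, it is therefore negligible against each of the quantities $e^{-C\Lambda}$ below.

By Lemma~\ref{L:filter}, \eqref{E:approx} and \eqref{E:bulk}, we have $\sup_\theta\|\nabla^kG(w_\theta)\|\ge\epsilon_0/2$ with probability at least $\epsilon_0/2$. Apply Lemma~\ref{L:circle}(a) once and Lemma~\ref{L:circle}(b) $k$ times. In view of \eqref{E:book}, we get
\[
\IP[\|G(w)\|\ge\epsilon_1]\ge\epsilon_1,\qquad \epsilon_1:=\tfrac12\epsilon_0(18L^2)^{-D}\ge e^{-C\Lambda}.
\]

Let $T:=4C_0L^3/\epsilon_1$ and $\epsilon:=1/(3T)$, so that $e^{-C\Lambda}\le\epsilon\le\epsilon_1/4$. By Lemma~\ref{L:KM} applied to $\Phi$, outside an event of probability $\epsilon_1/4$ we have $\|\nabla^qG(w)\|\le T^q\|G(w)\|$ for all $q$. Taylor's formula then gives, for $\|z\|\le\epsilon$,
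\[
\|G(w+z)-G(w)\|\le(e^{1/3}-1)\|G(w)\|\le\tfrac12\|G(w)\| .
\]
Using \eqref{E:approx} and \eqref{E:bulk} again, with probability at least $\frac34\epsilon_1-\iota\ge\epsilon$ we have $\|g_v(w+z)\|\ge\frac12\epsilon_1-\iota\ge\epsilon$ for all such $z$.
\end{proof}

\subsection{The least eigenvalue on a large ball}
We now count neurons, as in the small-ball method of Koltchinskii and Mendelson \cite{KoM}. Bounds on the Gramian that survive the removal of some neurons were used for ReLU networks in \cite{Raz}.

\begin{thm}\label{T:ball}
Assume \eqref{E:regime}, and let $\mu:=\epsilon^3/16$ with $\epsilon$ as in Proposition~\ref{P:neuron}. If $m\ge ne^{C\Lambda}\ln(2/\delta)$, then with probability at least $1-\delta/2$,
\[
\lambda_{\min}(\cC[W])\ge\mu\qquad\text{whenever }\|W-W(0)\|\le2\sqrt{\mu m}.
\]
\end{thm}

\begin{proof}
Take an $\epsilon/(2c_1\sqrt n)$-net of the unit sphere of $\IR^n$ with at most $(1+4c_1\sqrt n/\epsilon)^n\le e^{Cn\ln n}$ points. Call neuron $r$ \emph{good} for $v$ if $w_r(0)$ lies in the event of Proposition~\ref{P:neuron}. By Chernoff's bound, every point of the net has at least $\epsilon m/2$ good neurons, except with probability $e^{Cn\ln n-\epsilon m/8}\le\delta/2$.

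Let $W$ lie in the ball, let $v$ be a unit vector, and let $v'$ be a nearest point of the net. At most $4\mu m/\epsilon^2=\epsilon m/4$ neurons satisfy $\|w_r-w_r(0)\|>\epsilon$. So at least $\epsilon m/4$ neurons satisfy $\|g_{v'}(w_r)\|\ge\epsilon$, and hence $\|g_v(w_r)\|\ge\epsilon/2$. This gives $v^T\cC[W]v\ge\epsilon^3/16$.
\end{proof}

\subsection{Convergence of gradient descent}\label{SS:conv}

\begin{proof}[Proof of Theorem~\ref{T:linear}(b)]
Suppose that \eqref{E:regime} holds. With probability at least $1-\delta$ we have both \eqref{E:init} and the conclusion of Theorem~\ref{T:ball}. If the constant in the width is large enough, then $m\ge\|e(0)\|^2/\mu^2$, that is, $2\|e(0)\|/\sqrt\mu\le2\sqrt{\mu m}$. Lemma~\ref{L:descent} applies with $\mu\ge e^{-C\Lambda}$.

If \eqref{E:regime} fails, then $n\le e^{C\Lambda}$, because $\Lambda\ge1$. We always have $1/\lambda_0\le e^{C\Lambda}$. So in this case the claim follows from Theorem~\ref{T:threshold}(a).

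Finally, $\Lambda=o(\ln n)$ in the range \eqref{E:range}, which gives the last assertion of the theorem.
\end{proof}

\begin{rmrk}\label{R:bias}
With input biases, no hypothesis on $\Delta$ is needed. Model them by replacing $x_i$ with $\tilde x_i:=(1,x_i)/\sqrt2$. Computing the area of the triangle $0,\tilde x_i,\tilde x_j$ in two ways shows that the sine of the angle between $\tilde x_i$ and $\tilde x_j$ is at least $\|\tilde x_i-\tilde x_j\|/\sqrt2$. By \eqref{E:close}, the new dataset has $\Delta\ge c\sqrt{\lambda_0}$. So $n^{1+o(1)}$ neurons suffice as soon as $\lambda_0\ln n\to\infty$.
\end{rmrk}

\subsection{Sharpness of the exponent and of the range}

\begin{ppsn}\label{P:sharp}
Fix $\gamma\in(0,1)$. The constants below may depend on $\sigma$ and $\gamma$.
\begin{itemize}
\item[(a)] Assume \textup{(A2)} and \textup{(A3)}. For large $n$ there are inputs with $\Delta\ge\frac12$ and $\lambda_0\ge c$ such that, if $m<n/\lceil n^\gamma\rceil$, then for almost every $y$ no run of gradient descent has $\|e(t)\|$ decaying exponentially.
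\item[(b)] Let $\sigma$ be softplus. For infinitely many $n$ there are inputs with
\[
\Delta\ge c(\ln n)^{-1/2},\qquad\lambda_0\ge\exp\big(-C\sqrt{\ln n\,\ln\ln n}\big)
\]
and the following property. If $m\le n^{2-\gamma}$, then with probability $1-o(1)$ there is $W$ with $\|W-W(0)\|=o(\sqrt n)$ and $\lambda_{\min}(\cC[W])\le n^{-\gamma/6}$.
\end{itemize}
\end{ppsn}

\begin{proof}
(a) Let $d:=\lceil n^\gamma\rceil$. By Hoeffding's inequality, $n$ random points of $\{\pm d^{-1/2}\}^d$ satisfy $|\rho_{ij}|\le n^{-\gamma/3}$ for all $i\ne j$ with positive probability. Lemma~\ref{L:hermite}(c) with $K=\lceil6/\gamma\rceil$ gives $\lambda_0\ge c$. If $\|e(t)\|$ decays exponentially, then by \eqref{E:jac} the iterates converge to some $W$ with $u(W)=y$. But $md<n$, so for each choice of the signs $a_r$ the image of the smooth map $u$ has measure zero.

(b) Put $\gamma':=\gamma/6$. Let $N$ be a large even constant, let $p\to\infty$ and let $n:=N^p$. For $z\in\{0,\dots,N-1\}^p$ put
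\[
x_z:=\frac1{\sqrt2}\Big(1,\frac z{N\sqrt p}\Big),\qquad v_z:=\frac{(-1)^{z_1+\dots+z_p}}{\sqrt n}.
\]
As in Remark~\ref{R:bias}, $1-\rho_{zz'}^2\ge\|z-z'\|^2/(4N^2p)$, which gives the bound on $\Delta$. For $K:=\lceil8N^2p\ln(10p)\rceil$ we get
\[
\sum_{z'\ne z}|\rho_{zz'}|^K\le\Big(\sum_{l\in\mathbb Z}(10p)^{-l^2}\Big)^p-1\le e^{2/9}-1<\tfrac12 .
\]
Lemma~\ref{L:hermite}(c) gives the bound on $\lambda_0$.

For softplus, $\sigma'(\xi)=\frac12+\int_0^\infty\frac{\sin\omega\xi}{\sinh\pi\omega}\,d\omega$. Since $\sum_zv_zx_z=0$, we have $g_v(0)=0$ and
\[
\|g_v(w)\|\le\int_0^\infty\Big\|\sum_zv_ze^{\ii\omega w^Tx_z}x_z\Big\|\,\frac{d\omega}{\sinh\pi\omega}.
\]
Write $w=(w^{(0)},\dots,w^{(p)})$, $\theta_l:=\omega w^{(l)}/(N\sqrt{2p})$ and $P(\theta):=N^{-1/2}\sum_{k=0}^{N-1}(-1)^ke^{\ii k\theta}$. Each coordinate of the sum over $z$ factorizes. Its modulus is at most $\sqrt N$ times a product of $p-1$ of the independent variables $|P(\theta_l)|$, $1\le l\le p$.

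Since $P(0)=0$, we have $|P(\theta)|\le N^{3/2}|\theta|$, so $\IE|P(\theta_l)|\le\sqrt N\omega$. We also have
\[
|P(\theta)|\le N^{-1/2}\min\{N,\ 1/|\cos(\theta/2)|\}.
\]
The density of $\theta_l$ decreases in $|\theta_l|$, so $\IP[|\cos(\theta_l/2)|\le\xi]\le C_*\xi$ with an absolute constant $C_*$. Hence $\IE|P(\theta_l)|\le(1+C_*\ln N)/\sqrt N\le N^{(\gamma'-1)/2}$ once $N$ is large. Using the first bound for one factor and the second for the others, we get for large $p$
\[
\IE\|g_v(w)\|\le(p+1)N\cdot N^{(p-2)(\gamma'-1)/2}\int_0^\infty\frac{\omega\,d\omega}{\sinh\pi\omega}\le n^{-1/2+\gamma'} .
\]

Thus with probability $1-o(1)$ we have $\frac1m\sum_r\|g_v(w_r(0))\|\le n^{-1/2+2\gamma'}$, and also $\max_r\|w_r(0)\|^2\le C\ln n$. At most $mn^{-1+5\gamma'}\le n^{1-\gamma'}$ neurons then have $\|g_v(w_r(0))\|>n^{1/2-3\gamma'}$. Obtain $W$ by moving these neurons to $0$. Then $\|W-W(0)\|^2\le Cn^{1-\gamma'}\ln n$ and
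\[
v^T\cC[W]v\le n^{1/2-3\gamma'}\,n^{-1/2+2\gamma'}=n^{-\gamma'} .\qedhere
\]
\end{proof}

\begin{rmrk}
The datasets in (b) have $\lambda_0=n^{-o(1)}$ and $\Lambda=O(\ln n\,(\ln\ln n)^2)$, whereas Theorem~\ref{T:linear} gives almost linear width whenever $\Lambda=o(\ln n)$. In particular, even for softplus, no width of the form $n^{2-\gamma}/\lambda_0^{C}$ keeps the Gramian above a fixed power of $\lambda_0$ on a ball of radius $\sqrt n$ for all datasets. Unlike Theorem~\ref{T:threshold}, this is a statement about the method. We do not claim that gradient descent fails on these datasets.
\end{rmrk}

\section{Appendix}

\begin{lmma}
Suppose that for some $y_0>0$ the function $\sigma'$ is meromorphic in a neighbourhood of the strip $0\le\mathrm{Im}\,z\le2y_0$, has $\ii y_0$ as its only pole in the strip, and is bounded on the strip outside each neighbourhood of that pole. Then \textup{(A2)} and \textup{(A3)} hold.
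\end{lmma}

The hypothesis holds with $y_0=\pi$ for softplus $\ln(1+e^z)$, the logistic function $1/(1+e^{-z})$ and swish $z/(1+e^{-z})$. It holds with $y_0=\pi/2$ for $\tanh$ and with $y_0=1$ for $\arctan$.

\begin{proof}
Condition (A2) follows by reflection. For (A3), let $K\ge\nu^{-2}$, let $A\ge2$ be a large constant, and put $\omega:=A\sqrt K$ and $\Omega:=\omega/\nu\ge A\nu^{-2}$. Consider
\[
I:=\IE\big[\sigma'(\nu Z)e^{\ii\omega Z}\big]=\frac1{\nu\sqrt{2\pi}}\int_\IR\sigma'(z)\,e^{\ii\Omega z-z^2/(2\nu^2)}\,dz .
\]
Move the contour to $\mathrm{Im}\,z=2y_0$. The new line contributes at most $Ce^{-2y_0\Omega+2y_0^2/\nu^2}\le Ce^{-3y_0\Omega/2}$. With $\Omega':=\Omega-y_0\nu^{-2}$, the residue of the integrand at $\ii y_0$ is
\[
e^{-y_0\Omega+y_0^2/(2\nu^2)}\operatorname*{Res}_{\xi=0}\Big[\sigma'(\ii y_0+\xi)\,e^{\ii\Omega'\xi-\xi^2/(2\nu^2)}\Big].
\]
Let $l$ be the order of the pole. For large $A$ we have $\Omega'\ge\frac A2\nu^{-2}$, so the last residue is a nonzero constant times $(\Omega')^{l-1}$, plus $O((\Omega')^{l-2})$. Hence $|I|\ge ce^{-y_0\Omega}$ for all large $A$, with $c$ independent of $A$.

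On the other hand, $|\IE[h_q(Z)e^{\ii\omega Z}]|^2=e^{-\omega^2}\omega^{2q}/q!$. These are Poisson probabilities with mean $\omega^2\ge2K$, so their sum over $q<K$ is at most $e^{-\omega^2/8}$. Let $\Sigma$ be the sum in (A3). By Parseval's identity and Cauchy--Schwarz,
\[
|I|\le\sqrt\Sigma+Be^{-\omega^2/16}.
\]
Since $\omega^2\ge A\Omega$, fixing $A$ large gives $\sqrt\Sigma\ge\frac c2\exp(-y_0A\sqrt K/\nu)$. As $\sqrt K/\nu\ge1$, this is (A3).
\end{proof}

\end{document}
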